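# Sample Complexity of Chain Policies via Greedy Covering: A Short Proof and a Corrected Overshoot Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence and sample complexity theorem of Siegelmann and Mallada for *Nonparametric Chain Policies (NCPs)*, with one necessary correction. Consider a system that is Lipschitz in the state and exponentially stabilizable, with gain $K$, on a ball of radius $R$ in $\mathbb R^d$. We show that an NCP drives it to a $c$-neighborhood of the equilibrium, at any slower rate, using $O((3/\rho)^d\log(R/c))$ stored trajectories as $c\to0$. Here $\rho$ is the constant of the original theorem. The proof consists of a volume comparison, Grönwall's inequality and one induction, and it works in every norm. Our overshoot constant is $(K+\rho)/(1-\rho)$. We show by a planar example that the originally stated constant is false in general. We recover it under explicit conditions, which include the case where every input leaves the equilibrium at rest.

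## I. Introduction

*Chain policies* control a nonlinear system directly from a finite library of trajectories. The controller finds a stored initial state close to the current one, replays the corresponding input, and repeats. Siegelmann and Mallada [1] introduced these policies, and their main result [1, Theorem 3] bounds the size of a library that achieves practical exponential stabilization. Chain policies have since been applied to reachability in Hamiltonian systems [2], and a logarithmic bound for verifying autonomous systems appears in [3].

Several older lines of work use related ideas. Patchy feedbacks assemble a stabilizer from local pieces [4]. Upper bounds on stabilization entropy reuse one open-loop control on a small ball by means of Grönwall's inequality [5], [6]. Logarithmic quantizers use cells whose size is proportional to their distance from the equilibrium [7]. Deducing stability from decrease at sampling times, together with a bound between them, is also classical [8], [9].

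The only proof of the chain policy theorem that we know is the one in [1]. It introduces Recurrent Control Lyapunov Functions and characterizes them by sequences of return times, which must be shown not to accumulate. It then passes through a containment lemma, a stabilizability theorem and a verification theorem, and finally builds a recursively refined ternary grid in the maximum norm.

We keep three ideas from [1]: the radii $r_i=\rho\|x_i-x^*\|$, the endpoint estimate that determines $\rho$, and counting by geometric shells. We replace the grid by a greedy selection, counted by the standard volume argument [10, Section 4.2]. We also apply the endpoint estimate *along the whole stored trajectory*. A single inequality then gives the decrease, the return to the domain and the bound between switching times, so none of the intermediate results is needed.

**Contributions.** Under the hypotheses of [1, Theorem 3], we obtain the following.

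1. **A direct proof.** Theorem 1 has the same rate, precision, $\rho$ and order of sample complexity as the original. It holds in any norm and gives an explicit count.
2. **A corrected overshoot constant.** The constant stated in [1] cannot hold in general (Proposition 2). Ours always holds, and it is no larger than the original under each condition of Proposition 1.

**Organization.** Section II fixes the setting. Section III proves the theorem. Section IV compares the two overshoot constants, and Section V concludes.

**Notation.** We fix any norm $\|\cdot\|$ on $\mathbb R^d$ and write $B_r(x)$ for its closed balls. We set $[a]_+:=\max\{a,0\}$. All references to [1] are to the October 2025 preprint.

## II. Preliminaries

Consider the system

$$\dot x(t)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^d,\quad u(t)\in U\subseteq\mathbb R^m, \tag{1}$$

with measurable inputs and solutions $\phi(t,x,u)$. Let $x^*$ be an equilibrium, so that $f(x^*,u^*)=0$ for some $u^*\in U$. We translate coordinates so that $x^*=0$. The standing assumptions are those of [1].

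**Assumption 1 (Forward Completeness).** Every solution of (1) exists and is bounded on $[0,\infty)$.

**Assumption 2 (Uniform Lipschitz Continuity).** On each compact set, the maps $f(\cdot,u)$, $u\in U$, have a common Lipschitz constant.

The *reachable tube* $\mathcal R^\tau(S)$ is the set of states that can be reached from $S$ at some time in $[0,\tau]$. As in [1], $L=L_{\mathcal R^\tau(S)}$ denotes a common Lipschitz constant on this tube, understood to be finite. Solutions starting in $S$ lie in the tube up to time $\tau$. Hence Grönwall's inequality gives, for every input $u$,

$$\|\phi(s,y,u)-\phi(s,z,u)\|\le e^{Ls}\|y-z\|,\qquad y,z\in S,\quad 0\le s\le\tau. \tag{2}$$

### A. Exponential Stabilizability

**Definition 1 (Exponential Stabilizability).** The origin is *$\lambda$-exponentially stabilizable on $S$ with gain $K\ge1$* if each $x\in S$ has an input $u$ with

$$\|\phi(t,x,u)\|\le Ke^{-\lambda t}\|x\|,\qquad t\ge0. \tag{3}$$

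### B. Nonparametric Chain Policies

**Definition 2 (Chain Policy [1]).** An *assignment set* $\mathcal K=\{(x_i,r_i,v_i)\}_{i=1}^N$ consists of centers $x_i$, radii $r_i>0$ and signals $v_i:(0,\tau_i]\to U$. Its *support* is $\bigcup_iB_{r_i}(x_i)$. The *default signal* is $v_0\equiv u^*$, with some duration $\tau_0>0$.

At a state $y$ in the support, the policy $\pi_{\mathcal K}$ selects a signal $v_i$ whose index minimizes $\|y-x_i\|/r_i$. At any other state it selects $v_0$. The selected signal runs to its end, and a new selection is then made. We write $u_{\mathcal K,x}$ for the input generated from the initial state $x$.

We use only two properties of this rule. If $v_i$ with $i\ge1$ is selected at $y$, then $y\in B_{r_i}(x_i)$. If $v_0$ is selected, then $y$ is outside the support.

## III. Existence and Sample Complexity of NCPs

### A. Main Result

**Theorem 1 (Existence and Sample Complexity).** *Let Assumptions 1 and 2 hold, and let the origin be $\lambda$-exponentially stabilizable with gain $K$ on $S=B_R(0)$, $R>0$. Fix $\alpha\in(0,\lambda)$ and $\tau>\ln K/(\lambda-\alpha)$, and set*

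$$L:=L_{\mathcal R^\tau(S)},\qquad \rho:=\frac{1-Ke^{-(\lambda-\alpha)\tau}}{1+e^{(L+\alpha)\tau}},\qquad G:=\frac{K+\rho}{1-\rho}. \tag{4}$$

*Then for every $c>0$ there is a chain policy $\pi_{\mathcal K}$, with $N$ centers in $S$, that has the following properties.*

*(i) **Practical exponential stability.** For all $x\in S$ and $t\ge0$,*

$$\|\phi(t,x,u_{\mathcal K,x})\|\le\max\{Ge^{-\alpha t}\|x\|,\ c\}.$$

*(ii) **Sample complexity.***

$$N\le\left(\frac3\rho\right)^d\left(2+\left[\log_{5/4}\frac{GR}{c}\right]_+\right).$$

**Remark 1 (Relation to the Original Statement).** By (4), $0<\rho<1/2$, and so $K<G<2K+1$. Thus (ii) gives

$$N\le 11\,(3/\rho)^d\ln(R/c)\qquad\text{whenever } c\le R/(2K+1),$$

which is the order claimed in [1]. For $0<\varepsilon<R$, the stability estimate claimed there is

$$\|\phi(t,x,u_{\mathcal K,x})\|\le Ce^{-\alpha t}\|x\|+c,\qquad C=e^{\alpha\tau}(1+L\tau e^{L\tau}),\quad c=\varepsilon(1+L\tau e^{L\tau}). \tag{5}$$

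Theorem 1 allows this value of $c$, so it gives (5) with $G$ in place of $C$. Section IV explains why a change is needed.

*Proof of Theorem 1.* Put $\delta:=\min\{c/G,R\}$, and choose $\tau_0\in(0,\tau]$ with $e^{L\tau_0}\le5/4$.

**Step 1: Greedy covering.** Let $A:=\{x:4\delta/5<\|x\|\le R\}$, and start from the empty assignment set. While some point of $A$ is outside the support, add it as the next center $x_i$. Give it the radius $r_i:=\rho\|x_i\|$, and let $v_i$ be the restriction to $(0,\tau]$ of an input satisfying (3) at $x_i$.

Two centers in a shell $\{4a/5<\|x\|\le a\}$ are more than $4\rho a/5$ apart, because the later one is outside the ball of the earlier one. The balls of radius $2\rho a/5$ around the centers in this shell are therefore disjoint, and they lie in $B_{a+2\rho a/5}(0)$. Comparing volumes and using $\rho<1/2$, their number is at most

$$\left(1+\frac5{2\rho}\right)^d\le\left(\frac3\rho\right)^d. \tag{6}$$

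The shells with $a=(4/5)^kR$ and $0\le k\le\lceil\log_{5/4}(R/\delta)\rceil$ cover $A$. Hence the selection stops, the final support contains $A$, and (ii) holds.

**Step 2: One stored signal.** Let $y\in S\cap B_{r_i}(x_i)$, so that $\|y\|\ge(1-\rho)\|x_i\|$. By (2) and (3), for $0\le s\le\tau$,

$$\|\phi(s,y,v_i)\|\le\left(Ke^{-\lambda s}+\rho e^{Ls}\right)\|x_i\|\le g(s)\,e^{-\alpha s}\|y\|, \tag{7}$$

where

$$g(s):=\frac{Ke^{-(\lambda-\alpha)s}+\rho e^{(L+\alpha)s}}{1-\rho}.$$

By (4), $g(\tau)=1$ and $g(0)=G>1$. Since $g$ is convex, $g\le G$ on $[0,\tau]$.

**Step 3: Chaining.** Fix $x\in S$. Let $x(t)$ be the closed-loop solution and $0=t_0<t_1<\cdots$ its selection times. Define

$$\beta(t):=\max\{e^{-\alpha t}\|x\|,\delta\}.$$

Then $\beta\le R$ and $e^{-\alpha s}\beta(t)\le\beta(t+s)$ for $s\ge0$.

We show by induction that $\|x(t_n)\|\le\beta(t_n)$. This is clear for $n=0$. If it holds for $n$, then $x(t_n)\in S$, and for $0\le s\le t_{n+1}-t_n$ there are two cases.

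- If a stored signal is selected, then (7) gives $\|x(t_n+s)\|\le g(s)\beta(t_n+s)$.
- If $v_0$ is selected, then $x(t_n)\notin A$, so $\|x(t_n)\|\le4\delta/5$. Now (2) with $z=0$ gives $\|x(t_n+s)\|\le\delta\le\beta(t_n+s)$.

Since $g(\tau)=1$, both cases give the claim for $n+1$. Both also give $\|x(t)\|\le G\beta(t)$ on $[t_n,t_{n+1}]$. As $t_n\ge n\tau_0\to\infty$ and $G\delta\le c$, this proves (i). ∎

### B. Regularity of the Stored Signals

The definition in [1] asks that stored signals be piecewise continuous. This is automatic if the inputs in (3) are piecewise continuous, and the proof in [1] takes them to be constant. For completeness, we show that merely measurable inputs in (3) cause no loss.

**Lemma 1 (Piecewise Constant Signals).** *In Theorem 1, the stored signals can be chosen piecewise constant.*

*Proof.* We first approximate one trajectory $\gamma(t):=\phi(t,x,v)$, with $x\in S$ and $t\in[0,\tau]$. Let $h(t):=f(\gamma(t),v(t))$, which is integrable, and let $\eta>0$. Choose a step function $p$ with $\int_0^\tau\|h-p\|\le\eta$. Refine its partition until $\gamma$ oscillates by at most $\eta$ on each interval $I$.

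Pick $t_I\in I$ at which $\|h-p\|$ is at most its mean over $I$, and set $w:=v(t_I)$ on $I$. For $t\in I$,

$$\|f(\gamma(t),w(t))-h(t)\|\le L\eta+\|h(t_I)-p(t_I)\|+\|p(t)-h(t)\|.$$

Integration and Grönwall's inequality give $\|\phi(t,x,w)-\gamma(t)\|\le(L\tau+2)e^{L\tau}\eta$ on $[0,\tau]$, which can be made arbitrarily small.

Now run Step 1 with radii $\rho'\|x_i\|$, where $\rho':=5\rho/(6-2\rho)<\rho$. The bound in (6) persists, since $1+5/(2\rho')=3/\rho$. Replace each $v_i$ by a piecewise constant signal that changes the trajectory from $x_i$ by at most $(\rho-\rho')\|x_i\|$. Since $(\rho-\rho')+\rho'e^{Ls}\le\rho e^{Ls}$, inequality (7) still holds, and Step 3 is unchanged. ∎

### C. Incremental Learning

**Remark 2 (Sampling on Demand).** Step 1 allows any uncovered point of $A$ to be chosen. One may therefore start with an empty library and add a sample only when the state at a selection time is in $A$ and uncovered. Provided an input satisfying (3) is supplied at each such state, Step 3 gives (i) for every run. The total number of additions over all runs obeys (ii).

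## IV. The Overshoot Constant

The constant $C$ in (5) comes from the proof of [1, Theorem 1], which bounds the speed $\|f\|$ on $B_r(0)$ by $Lr$. This bound is valid when $f(0,u)=0$ for every $u\in U$. In general $f(0,u)$ is only known to vanish at $u=u^*$, and the bound can fail.

### A. Recovering the Original Constant

**Proposition 1 (Comparison of Constants).** *In the setting of Theorem 1, each of the following implies $G\le C$, and hence (5) exactly as stated in [1]:*

*(a) $\lambda\le L+2\alpha$;*

*(b) $\tau\ge\ln(K+1)/(L+\alpha)$;*

*(c) $f(0,u)=0$ for all $u\in U$.*

*Proof.* Let $E:=e^{(L+\alpha)\tau}$. Since $e^s\le1+se^s$ for $s\ge0$, we have $E\le C$. It suffices to show that $G\le E$.

Under (a),

$$G\le\frac{K+\rho e^{(L+\lambda)\tau}}{1-\rho}=e^{(\lambda-\alpha)\tau}g(\tau)=e^{(\lambda-\alpha)\tau}\le E.$$

Under (b), we have $K+1\le E$. Since $\rho<1/(1+E)$,

$$G=K+(K+1)\frac{\rho}{1-\rho}<K+\frac{K+1}{E}\le K+1\le E.$$

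Under (c), take $0<\|x\|\le R/K$ and an input $u$ satisfying (3). The trajectory stays in $S$, where $\|f(y,u)\|\le L\|y\|$. Grönwall's inequality in reverse time gives

$$\|x\|\le e^{Lt}\|\phi(t,x,u)\|\le Ke^{(L-\lambda)t}\|x\|,\qquad t\ge0.$$

Thus $\lambda\le L$, and (a) applies. ∎

**Remark 3 (Overshoot and Library Size).** The proof of Theorem 1 needs only $g(\tau)\le1$, so it remains valid for every smaller positive $\rho$. Since $G\to K$ as $\rho\to0$, every overshoot constant greater than $K$ is attainable, with the smaller $\rho$ in (ii). In particular, some chain policy satisfies (5) whenever $C>K$.

### B. A Counterexample

Without some additional condition, (5) may be unattainable by any input at all. In the example below, an unstable mode is weakly coupled to the actuated state, so stabilizing it forces a large transient. This is in the spirit of the peaking phenomenon [11]. The steering input is a standard flatness construction [12].

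**Proposition 2 (Failure of the Original Constant).** *There is a polynomial system on $(\mathbb R^2,\|\cdot\|_\infty)$, with $U$ a compact interval, and a choice of $K,\lambda,\alpha,\tau,L,R$ and $\varepsilon\in(0,R)$, with the following properties. The hypotheses of Theorem 1 hold, with (3) valid on all of $\mathbb R^2$. Yet for some $x\in S$, no input achieves the bound in (5).*

*Proof.* For $\mu\in(0,1]$ and $x=(\xi,\zeta)$, consider

$$\dot\xi=\xi-\xi^3+\mu\zeta,\qquad \dot\zeta=-\mu^2\zeta^3+u/\mu,\qquad |u|\le M, \tag{8}$$

where $M$ is chosen below. The input is additive, so Assumption 2 holds. In the coordinates $w=(\xi,\mu\zeta)$, the system does not depend on $\mu$:

$$\dot w_1=w_1-w_1^3+w_2,\qquad \dot w_2=-w_2^3+u.$$

The norm $\nu:=\|w\|$ satisfies, almost everywhere,

$$\dot\nu\le2\nu-\nu^3+|u|. \tag{9}$$

**Step 1: Stabilizability at every rate.** Apply $u=0$ for one time unit. By (9), $\nu(t)\le e^2\nu(0)$ on $[0,1]$. Moreover, $\frac{d}{dt}\nu^{-2}\ge1$ while $\nu\ge2$, so $z:=w(1)\in[-2,2]^2$.

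Let $p(s)$ be the polynomial of degree at most three with

$$p(0)=z_1,\qquad \dot p(0)=z_1-z_1^3+z_2,\qquad p(1)=\dot p(1)=0.$$

Put $q:=\dot p-p+p^3$ and $u:=\dot q+q^3$. This input steers $w$ along $(p,q)$ from $z$ to $0$ in one time unit.

The functions $p,q,u$ are polynomials in $(s,z)$ that vanish at $z=0$. Hence their absolute values are at most $\kappa\|z\|$ on $[0,1]\times[-2,2]^2$, for an absolute constant $\kappa\ge1$. Set $M:=2\kappa$, so that the input is admissible, and apply $u=0$ afterwards.

Since $\|w\|\le\|x\|\le\|w\|/\mu$, we obtain $\|x(t)\|\le(e^2\kappa/\mu)\|x(0)\|$ on $[0,2]$, and $x(t)=0$ for $t\ge2$. Thus (3) holds on $\mathbb R^2$ for every $\lambda>0$, with

$$K=(e^2\kappa/\mu)\,e^{2\lambda}.$$

**Step 2: A Lipschitz bound independent of $\mu$.** Fix $b\ge2$ with $b^3>2b+M$. By (9), $\nu$ decreases whenever $\nu\ge b$, which gives Assumption 1.

Take $R=1/2$. All trajectories from $S$ stay in the box $\{|\xi|\le b,\ |\mu\zeta|\le b\}$. On this convex set, the absolute row sums of the Jacobian of (8) are at most $\bar L:=3b^2+2$. Let $L\le\bar L$ be any Lipschitz constant on the tube, for instance the least one.

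**Step 3: Choice of parameters.** Set

$$\alpha=1,\qquad\tau=3,\qquad\bar C:=e^3(1+3\bar Le^{3\bar L}),\qquad\mu=\varepsilon=\frac1{4\bar C}.$$

Choose $\lambda>3+\ln(e^2\kappa/\mu)$. Then $(\lambda-\alpha)\tau>\ln K$, so all the hypotheses hold. The constants in (5) satisfy $C\le\bar C$ and $c\le1/4$.

Suppose that some input achieves the bound in (5) from $x=(1/2,0)$. Then $\|x(t)\|\le\bar C/2+1/4\le\bar C$, so $|\mu\zeta(t)|\le1/4$ for all $t$. Whenever $\xi=1/2$, we therefore have $\dot\xi\ge3/8-1/4>0$. It follows that $\xi(t)\ge1/2$ for all $t\ge0$. But (5) implies $\limsup_{t\to\infty}\|x(t)\|\le1/4$, a contradiction. ∎

## V. Conclusions

We proved the existence and sample complexity theorem for chain policies without recurrent Lyapunov functions or grids. For Lipschitz systems that are exponentially stabilizable on a ball, the results are as follows.

1. In any norm, greedy sampling yields a practically exponentially stabilizing NCP with $O((3/\rho)^d\log(R/c))$ trajectories as $c\to0$.
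2. The overshoot constant $(K+\rho)/(1-\rho)$ is always valid.
3. The overshoot constant stated in [1] is valid under the conditions of Proposition 1, but not in general.
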